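# A Short Proof of the Iteration Complexity of Adaptive Extrapolated Proximal Gradient Methods with Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Yuan (2025). The theorem says that AEPG-SPIDER, without knowing any Lipschitz constant, finds an $\epsilon$-stationary point of a composite nonconvex sum of $N$ functions with $\mathcal{O}(N+\sqrt{N}\epsilon^{-2})$ gradient evaluations. The proof rests on one quantity: the sum of the squared steps, measured in the algorithm's own metric. Two linear inequalities bound its expectation, and this bound controls the stationarity residual. The argument covers every admissible parameter choice and includes the full-batch method AEPG. Boundedness of the domain is used at only one iteration. A separate estimate for that iteration extends the theorem to unbounded domains when the loss and the regularizer are bounded below.

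## 1 Introduction

The subject of this paper is the problem

$$\min_{\mathbf{x}\in\mathbb{R}^n}F(\mathbf{x})\triangleq f(\mathbf{x})+h(\mathbf{x}),\qquad f(\mathbf{x})\triangleq\frac1N\sum_{i=1}^Nf_i(\mathbf{x}).\tag{1}$$

Here each $f_i$ is smooth, $h$ is proper and lower semicontinuous, and no convexity is assumed. Yuan (2025) introduced AEPG and AEPG-SPIDER for Problem (1) and bounded their complexity in Theorems 3.5 and 3.8 of that paper. We reprove both theorems for the unmodified algorithms.

**Variance Reduction Methods.** The recursive gradient estimator is due to Nguyen et al. (2017) and Fang et al. (2018). When the smoothness constant is known, it gives complexity $\mathcal{O}(N+\sqrt N\epsilon^{-2})$ for convex $h$ (Wang et al., 2019) and for nonconvex $h$ (Xu et al., 2019). Our Lemma 3.4 is the standard variance calculation from these works.

**Adaptive Stepsizes.** AdaGrad (McMahan & Streeter, 2010; Duchi et al., 2011) accumulates gradients, whereas Ene et al. (2021) accumulate iterate differences. For $h=0$, adaptive variance-reduced methods attain the above complexity with logarithmic factors (Kavis et al., 2022) and without them (Jiang et al., 2024). Two ideas from this literature enter our proof. (***i***) Ward et al. (2020) split a run of AdaGrad-Norm at the iteration where the inverse stepsize passes a multiple of the smoothness constant. (***ii***) Wang & Yurtsever (2026) bound the accumulated inner products between noise and steps, and estimate only the first moment of the inverse stepsize. Theirs is the closest analysis to ours. It treats convex $h$ and plain mini-batch gradients, uses no extrapolation in the nonconvex case, and passes through a logarithmic estimate.

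**Existing Proofs.** Yuan (2025) sums a descent inequality twice, once with weights $\min(\mathbf{v}^t)$ and once without. The weighted sum brings in the running maximum of a potential function, which is then bounded through a nonlinear recursion. The weights also produce a factor exponential in the epoch length $q$ (Lemma B.8(a) and Inequality (38) there), which matters when $q=\sqrt N$.

The revised version (Yuan, 2026, Theorem 4.6) states a bound that is uniform in $N$, assuming bounded sublevel sets and lower bounds on $f$ and $h$. According to its main text, the analysis uses a condition-number bound for the metric and a uniform bound on the iterates. We need neither. Table 1 concerns the 2025 proof, and we make no line-by-line comparison with the appendix of the revision.

Table 1: Ingredients of the two proofs.

| | Yuan (2025) | This paper |
|---|---|---|
| Lemmas | 17 (A.1–A.7, B.1–B.8, 3.4, 3.7) | 3 |
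| Sums of the descent inequality | weighted and unweighted | unweighted |
| AdaGrad summation inequalities | two | none |
| Ratio bounds for the metric | across coordinates and iterations | none |
| Closing step | nonlinear recursion for a running maximum | one linear substitution |

**Contributions.** (***i***) We prove both complexity theorems by one argument, with explicit constants that do not depend on $N$ when $b=q=\lceil\sqrt N\rceil$ (see Section 3). The simplification comes from applying the split of Ward et al. only to the sum of squared steps, separately on each sample path. The descent and variance estimates then need no weights and no stopping. (***ii***) We obtain the finite-sum complexity bounds of Yuan (2026) without bounded sublevel sets (see Section 4). The Kurdyka–Łojasiewicz rates of Yuan (2025) are separate results under additional hypotheses and are not considered here.

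**Notations.** Products $\odot$, quotients $\div$, square roots and inequalities between vectors are entrywise, and $\min(\mathbf v)$ is the least entry of $\mathbf v$. We write $\langle\mathbf{x},\mathbf{y}\rangle_{\mathbf v}\triangleq\sum_j\mathbf v_j\mathbf x_j\mathbf y_j$, $\|\mathbf x\|_{\mathbf v}^2\triangleq\langle\mathbf x,\mathbf x\rangle_{\mathbf v}$ and $[T]\triangleq\{1,\dots,T\}$. The limiting subdifferential is $\partial h$, and $\|\nabla f(\mathbf x)+\partial h(\mathbf x)\|$ is the distance from $\mathbf 0$ to that set.

## 2 The Algorithms

This section recalls the methods of Yuan (2025).

**Assumption 2.1.** *For all $\mathbf a\in\mathbb R^n$ and $\mathbf v>\mathbf 0$, an element of $\mathrm{Prox}_h(\mathbf a;\mathbf v)\triangleq\arg\min_{\mathbf x}h(\mathbf x)+\frac12\|\mathbf x-\mathbf a\|_{\mathbf v}^2$ exists and can be computed.*

Fix integers $q,b\ge1$. The SPIDER estimator is

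$$\mathbf g^t=\begin{cases}\nabla f(\mathbf y^t),&\text{if } q\text{ divides }t,\\ \mathbf g^{t-1}+\frac1b\sum_{i\in\mathcal I^t}\big(\nabla f_i(\mathbf y^t)-\nabla f_i(\mathbf y^{t-1})\big),&\text{otherwise,}\end{cases}\tag{2}$$

where $\mathcal I^t$ is a fresh list of $b$ independent uniform indices from $[N]$.

---

**Algorithm 1** AEPG-SPIDER (AEPG is the case $q=1$)

Choose $\mathbf x^0\in\mathrm{dom}(F)$, $\underline v>0$, $\alpha>0$, $\beta\ge0$ and $\theta\in[0,1)$. Put $\mathbf y^0=\mathbf x^0$, $\mathbf v^0=\underline v\mathbf 1$ and $\sigma^{-1}=\theta$. For $t=0,1,\dots$:

1. Form $\mathbf g^t$ by (2) and take $\mathbf x^{t+1}\in\mathrm{Prox}_h(\mathbf y^t-\mathbf g^t\div\mathbf v^t;\mathbf v^t)$.
2. $\mathbf d^t=\mathbf x^{t+1}-\mathbf x^t$ and $\mathbf r^t=\mathbf v^t\odot\mathbf d^t$.
3. $\mathbf v^{t+1}=\sqrt{\mathbf v^t\odot\mathbf v^t+\alpha\|\mathbf r^t\|^2\mathbf 1+\beta\,\mathbf r^t\odot\mathbf r^t}$.
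4. $\sigma^t=\theta(1-\sigma^{t-1})\min(\mathbf v^t\div\mathbf v^{t+1})$ and $\mathbf y^{t+1}=\mathbf x^{t+1}+\sigma^t\mathbf d^t$.

---

We set $\mathbf d^{-1}=\mathbf r^{-1}=\mathbf 0$ and $\gamma\triangleq\alpha+\beta$. Ties in Step 1 may be broken by any fixed function of the history. A finite run then has finitely many outcomes, so every expectation below is finite.

## 3 Iteration Complexity

This section states the main theorem under the hypotheses of Yuan (2025).

**Assumption 3.1.** *Every $\mathbf x\in\mathrm{dom}(F)$ satisfies $\|\mathbf x\|\le\bar{\mathrm x}$, and $\Delta\triangleq F(\mathbf x^0)-\inf F$ is finite.*

**Assumption 3.2.** *Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$, where $L>0$.*

We measure the steps in three ways, with empty sums equal to zero:

$$S_T\triangleq\sum_{t=0}^T\|\mathbf d^t\|^2,\qquad W_T\triangleq\sum_{t=0}^T\|\mathbf d^t\|_{\mathbf v^t}^2,\qquad R_T\triangleq\sum_{t=0}^T\|\mathbf r^t\|^2.$$

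Step 3 of Algorithm 1 gives

$$\sqrt{\underline v^2+\alpha R_{t-1}}\ \le\ \mathbf v^t\ \le\ \mathcal V_t\triangleq\sqrt{\underline v^2+\gamma R_{t-1}}.\tag{3}$$

Since $\mathbf v^t\le\mathbf v^{t+1}$, Step 4 and induction give

$$0\le\sigma^t\le\theta,\qquad\sigma^t\mathbf v^{t+1}\le\theta(1-\sigma^{t-1})\mathbf v^t.\tag{4}$$

We also define one error vector and three constants, none of which the algorithm uses:

$$\mathbf e^t\triangleq\nabla f(\mathbf x^{t+1})-\mathbf g^t,\qquad\Lambda\triangleq\Big(2+3\sqrt{\tfrac{q-1}b}\Big)L,\qquad M\triangleq\frac{2L+4\Lambda}{(1-\theta)^2},\qquad K\triangleq\frac{M^2}{\alpha\underline v^2}.$$

### 3.1 Three Estimates

The strategy is as follows. The first two lemmas give $\mathbb E[W_T]\le\mathcal O(1)+\frac M2\mathbb E[S_T]$. The third gives $S_T\le\mathcal O(1)+\frac1MW_T$. Substituting one into the other bounds $\mathbb E[W_T]$. None of the three lemmas uses Assumption 3.1.

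**Lemma 3.3.** *(Proof in Appendix A.1, Descent.) On every sample path and for all $T\ge0$,*

$$(1-\theta)^2W_T\le2\big(F(\mathbf x^0)-F(\mathbf x^{T+1})\big)+LS_T+2\sum_{t=0}^T\langle\mathbf e^t,\mathbf d^t\rangle.$$

**Lemma 3.4.** *(Proof in Appendix A.2, Gradient Error.) For all $T\ge0$, $\ \mathbb E\big[\sum_{t=0}^T\|\mathbf e^t\|^2\big]\le\Lambda^2\,\mathbb E[S_T]$.*

**Lemma 3.5.** *(Proof in Appendix A.3, Stepsizes.) Fix $T\ge0$, and let $\tau$ be the largest $t\in\{0,\dots,T\}$ with $\alpha R_{t-1}\le M^2$. On every sample path:*

**(a)** $S_{\tau-1}\le K$ *and* $S_T\le K+\|\mathbf d^\tau\|^2+W_T/M$.

**(b)** $\mathcal V_{T+1}\le\underline v+\gamma W_T$.

### 3.2 Analysis for AEPG and AEPG-SPIDER

With $D\triangleq2\bar{\mathrm x}$, put

$$\overline W\triangleq\frac{4\Delta}{(1-\theta)^2}+M(K+D^2),\qquad\overline v\triangleq\underline v+\gamma\overline W,\qquad C\triangleq\Lambda\sqrt{\overline W/\underline v}+\frac{2\overline v}{\sqrt\gamma}.\tag{5}$$

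**Theorem 3.6.** *(Proof in Appendix A.4, Iteration Complexity.) Under Assumptions 2.1, 3.1 and 3.2, Algorithm 1 satisfies the following for all $T\ge0$.*

**(a)** *We have $\mathbb E[\mathcal V_{T+1}]\le\overline v$ and*

$$\mathbb E\Big[\sum_{t=0}^T\|\mathbf x^{t+1}-\mathbf x^t\|^2\Big]\le\overline W/\underline v\le\tfrac1\alpha\big((\overline v/\underline v)^2-1\big).$$

**(b)** *We have*

$$\mathbb E\Big[\frac1{T+1}\sum_{t=0}^T\|\nabla f(\mathbf x^{t+1})+\partial h(\mathbf x^{t+1})\|\Big]\le\frac C{\sqrt{T+1}}.$$

*Hence, if $T\ge C^2\epsilon^{-2}$, then $\mathbb E\|\nabla f(\mathbf x^{\bar t})+\partial h(\mathbf x^{\bar t})\|\le\epsilon$ for an independent uniform $\bar t\in[T]$, and therefore for some fixed $\bar t\in[T]$.*

**(c)** *For $b=q=\lceil\sqrt N\rceil$, reaching this accuracy costs $\mathcal O(N+\sqrt N\epsilon^{-2})$ component gradients. For AEPG, the bounds are deterministic and the cost is $\mathcal O(N\epsilon^{-2})$. The hidden constants depend only on $L,\Delta,\bar{\mathrm x},\underline v,\alpha,\beta,\theta$.*

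**Remark 3.7.** (***i***) Theorem 3.6 contains Theorem 3.8 of Yuan (2025), and the case $q=1$ contains Theorem 3.5 there. As in that paper, $\overline v$ is a constant upper bound for $\mathbb E[\mathcal V_t]$. (***ii***) For $(q-1)/b\le1$ and fixed $\bar{\mathrm x},\underline v,\alpha,\beta,\theta$, both $\overline W/\underline v$ and $C$ are $\mathcal O(1+\Delta+L^3)$. The bound on the sum of squared steps displayed in Yuan (2025) has order $(1+\Delta+L^2)^2$.

## 4 Iteration Complexity on Unbounded Domains

This section is an extension and is not needed for Theorem 3.6. The proof of that theorem uses the bounded domain only through the inequality $\mathbb E\|\mathbf d^\tau\|^2\le D^2$. The following hypothesis also yields such an inequality.

**Assumption 4.1.** *Both $f_\star\triangleq\inf f$ and $h_\star\triangleq\inf h$ are finite.*

Put $\mu\triangleq(1-\theta)\underline v$ and $\overline G\triangleq F(\mathbf x^0)-f_\star-h_\star+(\Lambda+\frac L2)K$.

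**Theorem 4.2.** *(Proof in Appendix B, Unbounded Domains.) Under Assumptions 2.1, 3.2 and 4.1, Theorem 3.6 holds with*

$$D^2\triangleq\frac{4\overline G+2\underline vK}{\mu}+\frac{16L\overline G+8\Lambda^2K}{\mu^2}$$

*in (5). The hidden constants depend on $F(\mathbf x^0)-f_\star-h_\star$ in place of $\bar{\mathrm x}$.*

**Remark 4.3.** Theorem 4.2 gives the complexity bounds of Yuan (2026, Theorems 4.4 and 4.6) without assuming bounded sublevel sets. For example, it applies when $h=0$ and $f$ is bounded below.

## 5 Conclusions

The complexity of AEPG and AEPG-SPIDER follows from one descent inequality, the usual variance calculation, and two pathwise properties of the stepsizes. The variance estimate never involves the random metric, so their correlation needs no treatment, and the epoch length enters the stationarity bound only through $(q-1)/b$.

# Appendix

Appendix A contains the whole proof of the main theorem. Appendix B proves the extension.

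## A Proofs for Section 3

### A.1 Proof of Lemma 3.3

*Proof.* This is a shortened form of the descent calculation in Yuan (2025). Let $w_t\triangleq(1-\sigma^{t-1})\|\mathbf d^t\|_{\mathbf v^t}^2$ and $w_{-1}\triangleq0$.

The point $\mathbf x^{t+1}$ minimizes $h(\mathbf x)+\langle\mathbf g^t,\mathbf x\rangle+\frac12\|\mathbf x-\mathbf y^t\|_{\mathbf v^t}^2$, where $\mathbf y^t=\mathbf x^t+\sigma^{t-1}\mathbf d^{t-1}$. Comparing it with $\mathbf x^t$ gives

$$\begin{aligned}2\big(h(\mathbf x^{t+1})-h(\mathbf x^t)+\langle\mathbf g^t,\mathbf d^t\rangle\big)&\le2\sigma^{t-1}\langle\mathbf d^t,\mathbf d^{t-1}\rangle_{\mathbf v^t}-\|\mathbf d^t\|_{\mathbf v^t}^2\\&\overset{①}{\le}\sigma^{t-1}\|\mathbf d^{t-1}\|_{\mathbf v^t}^2-w_t\ \overset{②}{\le}\ \theta w_{t-1}-w_t,\end{aligned}\tag{6}$$

where step ① uses $2\langle\mathbf a,\mathbf c\rangle_{\mathbf v}\le\|\mathbf a\|_{\mathbf v}^2+\|\mathbf c\|_{\mathbf v}^2$, and step ② uses (4).

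Expanding the $L$-smooth function $f$ around $\mathbf x^{t+1}$ gives

$$2\big(f(\mathbf x^{t+1})-f(\mathbf x^t)\big)\le2\langle\nabla f(\mathbf x^{t+1}),\mathbf d^t\rangle+L\|\mathbf d^t\|^2.$$

Add this to (6) and sum over $t$. The lemma follows because

$$\sum_{t=0}^T(w_t-\theta w_{t-1})\ge(1-\theta)\sum_{t=0}^Tw_t\ge(1-\theta)^2W_T.\qquad\square$$

### A.2 Proof of Lemma 3.4

*Proof.* Let $\boldsymbol\delta^t\triangleq\mathbf g^t-\nabla f(\mathbf y^t)$, which vanishes when $q$ divides $t$. For any other $t$, condition on the batches drawn before iteration $t$, and write $\mathbb E_t$ for this conditional expectation. Then $\boldsymbol\delta^t-\boldsymbol\delta^{t-1}$ is an average of $b$ independent centered vectors, each with second moment at most $L^2\|\mathbf y^t-\mathbf y^{t-1}\|^2$. Thus

$$\mathbb E_t\|\boldsymbol\delta^t\|^2\le\|\boldsymbol\delta^{t-1}\|^2+\tfrac{L^2}b\|\mathbf y^t-\mathbf y^{t-1}\|^2.\tag{7}$$

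Take expectations and unroll back to the last multiple of $q$. Each increment occurs for at most $q-1$ values of $t$, so

$$\mathbb E\sum_{t=0}^T\|\boldsymbol\delta^t\|^2\le\tfrac{q-1}bL^2\,\mathbb E\sum_{t=1}^T\|\mathbf y^t-\mathbf y^{t-1}\|^2\overset{①}{\le}9\tfrac{q-1}bL^2\,\mathbb E[S_{T-1}],\tag{8}$$

where step ① uses $\|\mathbf y^t-\mathbf y^{t-1}\|\le2\|\mathbf d^{t-1}\|+\|\mathbf d^{t-2}\|$ and the triangle inequality in $\ell_2$. Finally,

$$\|\mathbf e^t\|\le\|\boldsymbol\delta^t\|+L\|\mathbf x^{t+1}-\mathbf y^t\|\le\|\boldsymbol\delta^t\|+L\|\mathbf d^t\|+L\|\mathbf d^{t-1}\|.\tag{9}$$

The lemma follows from (8), (9) and the triangle inequality for the norm $(\mathbb E\sum_t|\cdot|^2)^{1/2}$. $\square$

### A.3 Proof of Lemma 3.5

*Proof.* **Part (a).** The index $\tau$ exists because $R_{-1}=0$. Since $\mathbf v^t\ge\underline v$, the steps before $\tau$ contribute $S_{\tau-1}\le R_{\tau-1}/\underline v^2\le K$. For $\tau<t\le T$, (3) gives $\mathbf v^t\ge M$, so the steps after $\tau$ contribute at most $W_T/M$.

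**Part (b).** By (3), $\underline v\le\mathbf v^t\le\mathcal V_{T+1}$ for all $t\le T$. Hence $R_T\le\mathcal V_{T+1}W_T$, and

$$\mathcal V_{T+1}^2=\underline v^2+\gamma R_T\le\mathcal V_{T+1}(\underline v+\gamma W_T).\qquad\square$$

### A.4 Proof of Theorem 3.6

*Proof.* By Cauchy–Schwarz and Lemma 3.4, $\mathbb E\sum_{t=0}^T\langle\mathbf e^t,\mathbf d^t\rangle\le\Lambda\,\mathbb E[S_T]$. Therefore

$$\mathbb E[W_T]\overset{①}{\le}\frac{2\Delta}{(1-\theta)^2}+\frac M2\,\mathbb E[S_T]\overset{②}{\le}\frac12\overline W+\frac12\mathbb E[W_T],$$

where step ① uses Lemma 3.3 and the definition of $M$, and step ② uses Lemma 3.5(a) and $\mathbb E\|\mathbf d^\tau\|^2\le D^2$. Hence $\mathbb E[W_T]\le\overline W$.

**Part (a).** Lemma 3.5(b) gives $\mathbb E[\mathcal V_{T+1}]\le\overline v$. Since $\mathbf v^t\ge\underline v$,

$$\mathbb E[S_T]\le\overline W/\underline v=\tfrac1\gamma(\overline v/\underline v-1)\le\tfrac1\alpha\big((\overline v/\underline v)^2-1\big).$$

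**Part (b).** The optimality condition of the proximal step is $-\mathbf g^t-\mathbf v^t\odot(\mathbf x^{t+1}-\mathbf y^t)\in\partial h(\mathbf x^{t+1})$. Equivalently,

$$\mathbf e^t-\mathbf r^t+\sigma^{t-1}\mathbf v^t\odot\mathbf d^{t-1}\in\nabla f(\mathbf x^{t+1})+\partial h(\mathbf x^{t+1}).$$

By (4), this vector has norm at most $\|\mathbf e^t\|+\|\mathbf r^t\|+\|\mathbf r^{t-1}\|$. Cauchy–Schwarz on each sample path gives

$$\frac1{\sqrt{T+1}}\sum_{t=0}^T\|\nabla f(\mathbf x^{t+1})+\partial h(\mathbf x^{t+1})\|\le\Big(\sum_{t=0}^T\|\mathbf e^t\|^2\Big)^{1/2}+2\sqrt{R_T}.$$

By Jensen's inequality, Lemma 3.4 and Part (a), the first term on the right has expectation at most $\Lambda\sqrt{\overline W/\underline v}$. The second is at most $2\mathcal V_{T+1}/\sqrt\gamma$, whose expectation is at most $2\overline v/\sqrt\gamma$. These two bounds add up to $C$. Applying the result with $T-1$ in place of $T$ gives the claim about $\bar t$.

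**Part (c).** In both cases $\Lambda\le5L$. Since $C$ is increasing in $\Lambda$, it is bounded independently of $N$. Take $T=\lceil C^2\epsilon^{-2}\rceil$. For $b=q=\lceil\sqrt N\rceil$, computing $\mathbf x^1,\dots,\mathbf x^T$ takes

$$N\lceil T/q\rceil+2b\big(T-\lceil T/q\rceil\big)\le N+NT/q+2(q-1)T\le N+3\sqrt N\,T$$

component gradients. For $q=1$, nothing is sampled and the cost is $NT$. $\square$

## B Proof for Section 4

*Proof of Theorem 4.2.* Here $\Delta\le F(\mathbf x^0)-f_\star-h_\star<\infty$, and the new $D$ is increasing in $\Lambda$. Appendix A.4 therefore applies unchanged once we show that $\mathbb E\|\mathbf d^\tau\|^2\le D^2$.

First, we bound the errors up to time $\tau$. For $t\le T$, let $\chi_t$ be the indicator of the event $\{t\le\tau\}=\{\alpha R_{t-1}\le M^2\}$. It is determined before $\mathcal I^t$ is drawn, and $\chi_t\le\chi_{t-1}$. When $q$ does not divide $t$, multiplying (7) by $\chi_t$ gives

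$$\mathbb E[\chi_t\|\boldsymbol\delta^t\|^2]\le\mathbb E[\chi_{t-1}\|\boldsymbol\delta^{t-1}\|^2]+\tfrac{L^2}b\mathbb E[\chi_t\|\mathbf y^t-\mathbf y^{t-1}\|^2].$$

Unrolling as in (8) and using $S_{\tau-1}\le K$, we get $\mathbb E\sum_{t\le\tau}\|\boldsymbol\delta^t\|^2\le9\frac{q-1}bL^2K$. Combining this with (9) and with $\|\mathbf g^\tau-\nabla f(\mathbf x^\tau)\|\le\|\boldsymbol\delta^\tau\|+L\|\mathbf d^{\tau-1}\|$ yields

$$\mathbb E\sum_{t<\tau}\|\mathbf e^t\|^2\le\Lambda^2K,\qquad\mathbb E\|\mathbf g^\tau-\nabla f(\mathbf x^\tau)\|^2\le\Lambda^2K.\tag{10}$$

Second, we bound the objective and the gradient at time $\tau$. Let $G\triangleq F(\mathbf x^\tau)-f_\star-h_\star$. Lemma 3.3 holds pathwise, so it applies with horizon $\tau-1$ (trivially if $\tau=0$). Together with Cauchy–Schwarz and (10), it gives $\mathbb E[G]\le\overline G$.

Smoothness gives $f_\star\le f(\mathbf x-\nabla f(\mathbf x)/L)\le f(\mathbf x)-\|\nabla f(\mathbf x)\|^2/(2L)$. Hence $\|\nabla f(\mathbf x^\tau)\|^2\le2LG$, and by (10),

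$$\mathbb E\|\mathbf g^\tau\|^2\le4L\overline G+2\Lambda^2K.\tag{11}$$

Finally, apply (6) at $t=\tau$. Since $h(\mathbf x^\tau)-h(\mathbf x^{\tau+1})\le G$ and $w_{\tau-1}\le R_{\tau-1}/\underline v\le\underline vK$, we have

$$\mu\|\mathbf d^\tau\|^2\le w_\tau\le2G+\underline vK-2\langle\mathbf g^\tau,\mathbf d^\tau\rangle\le2G+\underline vK+\tfrac2\mu\|\mathbf g^\tau\|^2+\tfrac\mu2\|\mathbf d^\tau\|^2.$$

Rearranging, taking expectations and inserting (11) gives $\mathbb E\|\mathbf d^\tau\|^2\le D^2$. $\square$
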